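\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\RB{\mathbb{R}}
\def\EB{\mathbb{E}}
\def\HL{\hat{L}}

\title{Near-Optimal Global Acceleration for Approximate Newton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Newton methods replace the Hessian by a matrix that matches it up to a factor $\chi=1/(1-\pi)$. Ye and Zhang showed that momentum improves the dependence on this factor from $\chi$ to $\sqrt{\chi}$, for the mean of the iterates on a quadratic function. In this paper, we determine how much acceleration is possible from an arbitrary initial point, on any $\mu$-strongly convex function with an $\HL$-Lipschitz Hessian. Let $D$ bound the initial distance to the minimizer, and let $Q=\max\{1,\HL D/\mu\}$. We give a deterministic method that reaches relative accuracy $\epsilon$ with
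\[
\tilde O\big(\chi^{1/2}Q^{2/9}+\chi^{3/14}Q^{2/7}\big)+O\big(\sqrt{\chi}\log(1/\epsilon)\big)
\]
oracle calls. The first part is polynomially smaller than the $\tilde O(\chi^{1/2}Q^{2/7})$ calls of an optimal second-order method with preconditioned inner solves. We also prove that, for $\chi\ge15$ and in high dimension, every deterministic method needs all three terms.
\end{abstract}

\section{Introduction}

Fitting a regularized model, such as ridge logistic regression, amounts to solving
\begin{equation}\label{eq:prob}
\min_{x\in\RB^d}F(x),
\end{equation}
where $F$ is smooth and $\mu$-strongly convex. Accelerated gradient descent \cite{nesterov83} solves this problem with $\tilde O(\sqrt\kappa)$ gradients, where $\kappa$ is the condition number. Second-order methods avoid the polynomial dependence on $\kappa$, but exact Hessians are expensive. One therefore often works with a sub-sampled or sketched Hessian \cite{roosta,pilanci}, or with some other preconditioner.

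The \emph{approximate Newton} framework \cite{ylz17} measures the quality of such a matrix by its relative error. After scaling, its condition reads
\begin{equation}\label{eq:H}
(1-\pi)[\nabla^2F(x)]^{-1}\preceq [H(x)]^{-1}\preceq[\nabla^2F(x)]^{-1},
\end{equation}
with $0\le\pi<1$. We write $\chi=1/(1-\pi)$, so that a poor approximation has a large $\chi$. Ye and Zhang \cite{yz17} added Nesterov's momentum to this framework; see also the journal version \cite{ylz20}. The main theorem of \cite{yz17} assumes that $F$ is quadratic and that $\EB[H^{-1}]$ is a constant matrix obeying the bounds in \eqref{eq:H}. It shows that the norm of the \emph{expected} gradient decays at a rate close to $1-\chi^{-1/2}$. Other functions are treated there only near the minimizer. Mean-square rates for accelerated sketch-and-project on linear systems are given in \cite{gower}. Global rates without acceleration, for stable Hessians known up to a factor, are given in \cite{karimireddy}.

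Global acceleration is well understood for other oracles. Let the Hessian be $\HL$-Lipschitz, let $\|x_0-x^*\|\le D$, and put $Q=\max\{1,\HL D/\mu\}$. With exact Hessians, the global phase takes $\Theta(Q^{2/7})$ calls \cite{ms,kovalev,carmon,arjevani}. Optimal methods are also known when the Hessian has an \emph{additive} error \cite{chen,agafonov}, and near-optimal ones when an exact Hessian is available only periodically \cite{lazy}. These results do not settle the case of \eqref{eq:H}. There the additive error can be as large as the Hessian itself, and the additive theory then gives no improvement on $\sqrt\kappa$.

The best bound we can extract from earlier work, among those with only logarithmic dependence on $\kappa$, comes from solving each Monteiro--Svaiter sub-problem \cite{ms} by a preconditioned accelerated method. Its global phase costs $\tilde O(\sqrt\chi\,Q^{2/7})$ calls. The known lower bounds \cite{arjevani,ny} give only $\Omega(Q^{2/7}+\sqrt\chi\log(1/\epsilon))$. Do the costs of inexactness and of globalization multiply, or do they add? We show that neither is the case. The global phase costs, up to logarithms,
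\[
\Psi(\chi,Q)=\chi^{1/2}Q^{2/9}+\chi^{3/14}Q^{2/7}.
\]

Our contributions are the following.
\begin{itemize}
\item We give an accelerated approximate Newton method that uses $\tilde O(\Psi)+O(\sqrt\chi\log(1/\epsilon))$ gradients from any initial point (Theorem~\ref{thm:upper}). Up to logarithms, this improves the product bound by the factor $\min\{Q^{4/63},\chi^{2/7}\}$. The main new idea is to use a magnified copy of the objective as the prox-function.
\item We prove a matching lower bound for all deterministic methods (Theorem~\ref{thm:lower}). The exponents in $\Psi$ therefore cannot be improved by such methods.
\item Our guarantee concerns the returned point and not its mean. It extends, with high probability, to random matrices that satisfy the mean condition of \cite{yz17} and dominate the Hessian (Corollary~\ref{cor:random}). We also show that the mean condition alone cannot give such a guarantee.
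\end{itemize}

\section{Notation and Preliminaries}

This section fixes the oracle model and records two known tools. Their short proofs are in Appendix~\ref{app:tools}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_B^2=v^TBv$. The Bregman divergence of $\omega$ is $V_\omega(u,z)=\omega(u)-\omega(z)-\langle\nabla\omega(z),u-z\rangle$. The letter $C$ denotes an absolute constant that may change from line to line. All constants in $O$, $\Omega$ and $\Theta$ are absolute, and $\tilde O$ also hides logarithms.

\subsection{Assumptions}
\paragraph{Assumption 1} $F$ is twice differentiable and $\mu I\preceq\nabla^2F(x)\preceq LI$ for all $x$, with $\mu>0$. We put $\kappa=L/\mu$.

\paragraph{Assumption 2} $\|\nabla^2F(x)-\nabla^2F(y)\|\le\HL\|x-y\|$ for all $x,y$, with $\HL\ge0$.

\paragraph{Assumption 3} At any point $x$, the oracle can return $F(x)$, $\nabla F(x)$, and a symmetric matrix $H(x)$ satisfying \eqref{eq:H}. Equivalently, $\nabla^2F(x)\preceq H(x)\preceq\chi\nabla^2F(x)$.

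\medskip
No continuity of $H$ is assumed. A method knows $\mu,L,\HL,\chi$, a point $x_0$, and a bound $D\ge\|x_0-x^*\|$. We count oracle calls and do not count linear algebra with matrices already received. We call $Q=\max\{1,\HL D/\mu\}$ the \emph{ratio} of the problem, and we set
\[
\Lambda=\log(2\kappa Q)\,\log\log(16Q).
\]

For $A,\alpha>0$ and $\lambda\ge0$, the function $z\mapsto AF(y+\alpha z)+\frac\lambda2\|z-z'\|^2$ satisfies Assumption 3 with the same $\chi$, through the matrix $A\alpha^2H(y+\alpha z)+\lambda I$. To \emph{normalize} a problem is to replace $F$ by $z\mapsto(F(x_0+Dz)-F(x^*))/(\mu D^2)$. Afterwards $x_0=0$, $\mu=D=1$, the minimum is $0$, the gradient is $\kappa$-Lipschitz, and the Hessian is $Q$-Lipschitz. Our algorithms use no function values, so they need not know $F(x^*)$.

\subsection{Preconditioned Acceleration on a Ball}

\begin{lemma}\label{lem:ball}
Let $\varphi$ be convex and $C^2$ on $\RB^d$, with an $\ell$-Lipschitz gradient and a minimizer in a given ball of radius $r$. Suppose that $B\succ0$ and $\rho\ge1$ are given, and that $\rho^{-1}B\preceq\nabla^2\varphi\preceq B$ on this ball. Then $O(\sqrt\rho\log(2+\ell r/\xi))$ gradients suffice to find $z$ with $\|\nabla\varphi(z)\|\le\xi$.
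\end{lemma}

\subsection{Comparing Hessians along a Segment}
The next inequality comes from the proof of Lemma 4.6 of Zhang, Chen, Liu and Zhang \cite{lazy}.

\begin{lemma}\label{lem:segment}
Let $f\ge0$ be convex with a $Q$-Lipschitz Hessian. For all $w\in\RB^d$, $0<t\le1$ and $h>0$,
\[
\nabla^2f((1-t)w)\preceq\frac1t\nabla^2f(0)+\Big(\frac{2(f(w)+f(0))}{h^2}+\frac{Qh}{t^2}\Big)I .
\]
\end{lemma}

\section{Globally Accelerated Approximate Newton}\label{sec:main}

We use the contracting proximal iteration of Doikov and Nesterov \cite{doikov} at two levels. Let $\Phi\ge0$ be convex, let $\omega$ be $1$-strongly convex, and let both be differentiable. Fix $0\le A_0<\dots<A_K$ and put $\alpha_k=1-A_k/A_{k+1}$. Starting from $x_0=z_0=0$, step $k=0,\dots,K-1$ is
\begin{equation}\label{eq:iter}
\left\{
\begin{aligned}
&\varphi_k(z)=A_{k+1}\Phi\big((1-\alpha_k)x_k+\alpha_kz\big)+V_\omega(z,z_k),\\
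&\text{find } z_{k+1}\text{ with }\|\nabla\varphi_k(z_{k+1})\|\le1/K,\\
&x_{k+1}=(1-\alpha_k)x_k+\alpha_kz_{k+1}.
\end{aligned}
\right.
\end{equation}

Let $\hat z_{k+1}$ be the exact minimizer of $\varphi_k$. Its distance from $z_k$ is unknown, so we find $z_{k+1}$ by \emph{trials} $\beta=1,2,4,\dots$. Trial $\beta$ runs an inner solver that is guaranteed to pass the gradient test, within a prescribed budget, if
\begin{equation}\label{eq:radius}
\|\hat z_{k+1}-z_k\|\le\beta/\sqrt K .
\end{equation}
A trial is abandoned if it would exceed its budget. We accept the first point that passes the test. Let $\beta_k\in\{1,2,4,\dots\}$ be the least value satisfying \eqref{eq:radius}. Then only trials with $\beta\le\beta_k$ are run.

Algorithm~\ref{alg:main} is the outer level. As in Kovalev and Gasnikov \cite{kovalev}, its schedule is fixed in advance and the inner cost is bounded on average. The routine \textsc{Solve} is constructed in Section~\ref{sec:inner}.

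\begin{algorithm}[ht]
\caption{Globally accelerated approximate Newton.}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $F$, $x_0$, $D$, accuracy $\epsilon$.
\WHILE{the current ratio satisfies $Q>\chi^{9/2}$}
\STATE Normalize. Set $K=\lceil(Q/\chi^{9/2})^{2/7}\rceil$, $A_k=64k^2/K^2$, $\Phi=F$, and $\omega=\frac12\|\cdot\|^2$.
\STATE Run \eqref{eq:iter}, where trial $\beta$ is $\textsc{Solve}\big(\varphi_k,1,z_k,\beta/\sqrt K,1/(\beta\sqrt K)\big)$.
\STATE Undo the normalization. Set $x_0\leftarrow x_K$ and $D\leftarrow D/2$.
\ENDWHILE
\STATE {\bf Output:} $\textsc{Solve}(F,\mu,x_0,D,\epsilon)$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

The first lemma is the potential estimate of \cite{doikov}, in the form we need. It shows that a typical step of $z_k$ has length only $O(1/\sqrt K)$.

\begin{lemma}\label{lem:prox}
Suppose that some $u$ satisfies $A_0\Phi(0)+A_K\Phi(u)+V_\omega(u,0)\le4$. Then after any $k\le K$ steps of \eqref{eq:iter},
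\begin{equation}\label{eq:potential}
A_k\Phi(x_k)+\frac12\|u-z_k\|^2+\frac12\sum_{i<k}\|z_{i+1}-z_i\|^2\le8 .
\end{equation}
In particular, this holds if the last of these steps uses the exact minimizer. Moreover, $\beta_k\le8\sqrt K$ for each $k<K$, and $\sum_{k<K}\beta_k\le11K$.
\end{lemma}

Our main results are the following two theorems.

\begin{theorem}\label{thm:upper}
Let Assumptions 1--3 hold, let $\|x_0-x^*\|\le D$, and let $0<\epsilon\le1$. Algorithm~\ref{alg:main} returns a point $x$ with $\|\nabla F(x)\|\le\epsilon\mu D$. Hence $\|x-x^*\|\le\epsilon D$ and $F(x)-F(x^*)\le\frac12\epsilon^2\mu D^2$. It uses
\[
O\Big(\Lambda\,\big(\chi^{1/2}Q^{2/9}+\chi^{3/14}Q^{2/7}\big)+\sqrt\chi\,\log\frac1\epsilon\Big)
\]
gradients and $O(\Psi(\chi,Q)/\sqrt\chi)$ approximate Hessians.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\chi\ge15$, $\mu,D>0$, $\HL\ge0$ and $0<\epsilon\le\epsilon_0$. Consider any deterministic method that makes at most
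\[
c\Big(\chi^{1/2}Q^{2/9}+\chi^{3/14}Q^{2/7}+\sqrt\chi\,\log\frac1\epsilon\Big)
\]
calls, each of which returns $F(x)$, $\nabla F(x)$ and $H(x)$. Then in some dimension there is an instance satisfying Assumptions 1--3, with $\|x_0-x^*\|\le D$ and $\kappa=O(\Psi(\chi,Q)^2)$, on which its output $x$ has $F(x)-F(x^*)>\frac12\epsilon^2\mu D^2$.
\end{theorem}

The proofs are in Appendices~\ref{app:prox}, \ref{app:upper} and \ref{app:lower}. For a quadratic function, or for a start within distance $\mu/\HL$ of $x^*$, we can take $Q=1$. Theorem~\ref{thm:upper} then gives the rate $1-\Omega(\sqrt{1-\pi})$, which is the rate of \cite{yz17} up to the constant. The first term of $\Psi$ dominates when $Q\le\chi^{9/2}$, and the second dominates otherwise. At $Q=\chi^{9/2}$, the earlier upper and lower bounds for the global phase are $\tilde O(\chi^{25/14})$ and $\Omega(\chi^{18/14})$, while $\Psi=2\chi^{21/14}$.

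\section{Approximate Newton with a Magnified Prox-function}\label{sec:inner}

We now build the inner level, for a function $f$ that satisfies Assumptions 1--3. The difficulty is that $H(x)$ gives a lower bound on the curvature only near $x$. We therefore put the curvature we want to rely on into the prox-function:
\begin{equation}\label{eq:omega}
\omega(z)=\alpha^{-2}f(\alpha^2z)+\tfrac12\|z\|^2 .
\end{equation}
For a normalized $f$, the Hessian of $\omega$ is $\alpha^4Q$-Lipschitz. With $K\approx1/\alpha$, a typical step has length about $\sqrt\alpha$. So $\nabla^2\omega$ changes by only $O(1)$ during a step when $\alpha^{9/2}Q\approx1$. This is the source of the exponent $2/9$. Prox-functions that resemble the objective also occur in statistical preconditioning \cite{hendrikx}, where they are losses on a subset of the data.

To bound the curvature from above, we use the extrapolated objective of \cite{lazy}, with different weights. Let $\tau=2^{-29}$, $\gamma_j=1-\tau2^{-j}$ and $c_j=16^{1-2^j}$. Let $J\ge0$ be the least integer with $c_J\le1/Q$, and define
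\begin{equation}\label{eq:Phi}
\Phi(x)=\sum_{j=0}^Jc_jf(\gamma_jx).
\end{equation}
Note that $c_0=1$, $c_{j+1}=c_j^2/16$, $\sum_jc_j\le2$, and $J=O(\log\log(16Q))$. The absolute constant $C_1$ in Algorithm~\ref{alg:reduce} is fixed in \eqref{eq:sandwich} below.

\begin{algorithm}[ht]
\caption{$\textsc{Reduce}(f,\mu,x_0,D)$.}\label{alg:reduce}
\begin{algorithmic}[1]
\STATE Normalize. Set $\alpha=\frac12Q^{-2/9}$ and $A_k=(1-\alpha)^{-k}$. Let $K$ be the largest integer with $A_K\le1/\tau$.
\STATE Run \eqref{eq:iter} with \eqref{eq:omega} and \eqref{eq:Phi}. In step $k$, form $B_k=\alpha^2H(\alpha^2z_k)+Q^{2/9}I$. Trial $\beta$ runs the method of Lemma~\ref{lem:ball} on the ball of radius $\beta/\sqrt K$ about $z_k$, with $B=C_1\beta B_k$, $\rho=C_1^2\beta^2(\chi+Q^{2/9})$ and $\xi=1/K$.
\STATE {\bf Output:} $\gamma_0x_K$, in the original coordinates.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reduce}
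Let $f$ satisfy Assumptions 1--3, and suppose that $\|\nabla f(x_0)\|\le\mu D$. Then Algorithm~\ref{alg:reduce} returns a point within $2^{-12}D$ of $x^*$. It uses $O(\Lambda(\sqrt\chi\,Q^{2/9}+Q^{1/3}))$ gradients and $O(Q^{2/9})$ approximate Hessians.
\end{theorem}

\begin{proof}
After normalization, $\|\nabla f(0)\|\le1$. Strong convexity gives $\|x^*\|\le1$ and $f(0)\le\frac12$. Also $\alpha_k=\alpha\le\frac12$, $K=\Theta(Q^{2/9})$, and $1/(2\tau)\le A_K\le1/\tau$.

\emph{Step 1: progress.} We have $\Phi(0)\le1$. By convexity, $f(\gamma_jx^*)\le(1-\gamma_j)f(0)\le\tau/2$, so $\Phi(x^*)\le\tau$. Since $f(\alpha^2x^*)\le f(0)$,
\[
V_\omega(x^*,0)=\alpha^{-2}\big(f(\alpha^2x^*)-f(0)\big)-\langle\nabla f(0),x^*\rangle+\tfrac12\|x^*\|^2\le\tfrac32 .
\]
Thus Lemma~\ref{lem:prox} applies with $u=x^*$. It gives $\|z_k\|\le5$ for every $k$. Once all steps are completed, it also gives
\[
\|\gamma_0x_K-x^*\|^2\le2f(\gamma_0x_K)\le2\Phi(x_K)\le16/A_K\le32\tau=2^{-24}.
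\]

\emph{Step 2: curvature of $\Phi$.} We claim that
\begin{equation}\label{eq:curv}
\Phi(x)\le8\quad\Longrightarrow\quad\nabla^2\Phi(x)\preceq C\big(\nabla^2f(0)+Q^{2/3}I\big).
\end{equation}
For $j<J$, apply Lemma~\ref{lem:segment} with
\[
w=\gamma_{j+1}x,\qquad t=1-\gamma_j/\gamma_{j+1}\ge\tau2^{-j-1},\qquad h=2^jc_j^{-1/2}Q^{-1/3}.
\]
Here $f(w)+f(0)\le9/c_{j+1}=144/c_j^2$. Therefore
\[
c_j\nabla^2f(\gamma_jx)\preceq\frac{2^{j+1}c_j}{\tau}\nabla^2f(0)+\Big(288\cdot4^{-j}+\frac{4\cdot8^jc_j^{1/2}}{\tau^2}\Big)Q^{2/3}I .
\]
All the coefficients are summable over $j\ge0$. For $j=J$, the bound $\frac12\|\gamma_0x-x^*\|^2\le8$ gives $\|x\|\le10$. As $c_JQ\le1$, we get $c_J\nabla^2f(\gamma_Jx)\preceq\nabla^2f(0)+10I$. Summing over $j$ and using $\gamma_j\le1$ proves \eqref{eq:curv}.

\emph{Step 3: conditioning of a sub-problem.} Fix a step $k$ and a trial $\beta$ for which \eqref{eq:radius} holds. Let $r=\beta/\sqrt K\le C\beta Q^{-1/9}$ and $\|z-z_k\|\le r$. Put
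\[
G=\nabla^2\omega(z_k)=\alpha^2\nabla^2f(\alpha^2z_k)+I .
\]
The Hessian of $\omega$ is Lipschitz with constant $\alpha^4Q\le Q^{1/9}$. Hence $\|\nabla^2\omega(z)-G\|\le C\beta$. Both matrices dominate $I$, so
\begin{equation}\label{eq:omegaG}
(C\beta)^{-1}G\preceq\nabla^2\omega(z)\preceq C\beta G .
\end{equation}
Since $\|z_k\|\le5$, the same Lipschitz bound gives
\begin{equation}\label{eq:origin}
\alpha^2\nabla^2f(0)\preceq\nabla^2\omega(0)\preceq G+5Q^{1/9}I .
\end{equation}

Let $x=(1-\alpha)x_k+\alpha z$ and $\hat x=(1-\alpha)x_k+\alpha\hat z_{k+1}$. Lemma~\ref{lem:prox}, with an exact last step, gives $\Phi(\hat x)\le8$. So \eqref{eq:curv} applies at $\hat x$. The Hessian of $\Phi$ is $2Q$-Lipschitz and $\|x-\hat x\|\le2\alpha r$. Thus
\[
\|\nabla^2\Phi(x)-\nabla^2\Phi(\hat x)\|\le4Q\alpha r\le C\beta Q^{2/3}.
\]
Now use \eqref{eq:origin}, $A_{k+1}\le1/\tau$ and $\alpha^2Q^{2/3}\le Q^{2/9}$ to obtain
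\begin{equation}\label{eq:PhiG}
0\preceq A_{k+1}\alpha^2\nabla^2\Phi(x)\preceq C\big(G+\beta Q^{2/9}I\big).
\end{equation}
Assumption 3 gives $G\preceq B_k\preceq(\chi+Q^{2/9})G$, and clearly $Q^{2/9}I\preceq B_k$. Adding \eqref{eq:omegaG} and \eqref{eq:PhiG}, we find an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:sandwich}
\frac{B_k}{C_1\beta(\chi+Q^{2/9})}\preceq\nabla^2\varphi_k(z)\preceq C_1\beta B_k .
\end{equation}
By Lemma~\ref{lem:ball}, the trial succeeds.

\emph{Step 4: cost.} The gradient of $\varphi_k$ is $O(\kappa)$-Lipschitz, and every radius tried is at most $8$. So trial $\beta$ is allowed $O(\beta(\sqrt\chi+Q^{1/9})\log(2\kappa Q))$ gradients of $\varphi_k$. Each of them costs $O(J+1)$ gradients of $f$. The values of $\beta$ over all trials sum to at most $2\sum_k\beta_k\le22K=O(Q^{2/9})$. This gives the gradient count. Each step uses one approximate Hessian.
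\end{proof}

\subsection{Fast Sub-problem Solver}

Theorem~\ref{thm:reduce} needs a small initial gradient, while we only have a bound on the initial distance. Regularization is a standard way to make the gradient small \cite{nesterov12}. Algorithm~\ref{alg:solve} applies it recursively, at no increase in the order of the cost.

\begin{algorithm}[ht]
\caption{$\textsc{Solve}(f,\mu,x_0,D,\epsilon)$.}\label{alg:solve}
\begin{algorithmic}[1]
\STATE If $\HL D\le\mu$, return the result of Lemma~\ref{lem:ball} on the ball of radius $D$ about $x_0$, with $B=2H(x_0)$, $\rho=4\chi$ and $\xi=\epsilon\mu D$.
\STATE Set $g=f+\frac{31\mu}2\|\cdot-x_0\|^2$ and $y=\textsc{Solve}(g,32\mu,x_0,D,1)$.
\STATE Set $y'=\textsc{Reduce}(f,\mu,y,128D)$.
\STATE {\bf Output:} $\textsc{Solve}(f,\mu,y',D/32,32\epsilon)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:solve}
Let $f$ satisfy Assumptions 1--3, let $\|x_0-x^*\|\le D$, and let $\epsilon>0$. Algorithm~\ref{alg:solve} returns $x$ with $\|\nabla f(x)\|\le\epsilon\mu D$. It uses $O(Q^{2/9})$ approximate Hessians and
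\[
O\big(\Lambda(\sqrt\chi\,Q^{2/9}+Q^{1/3})+\sqrt\chi\log(1+1/\epsilon)\big)
\]
gradients.
\end{theorem}

\begin{proof}
We prove correctness by induction on $p=\lceil\log_{32}Q\rceil$. If $p=0$, then on the ball $\nabla^2f(x)$ and $\nabla^2f(x_0)$ differ by at most $\mu$ in norm. Both dominate $\mu I$, so each is at most twice the other. Hence $B/(4\chi)\preceq\nabla^2f\preceq B$ there, and Lemma~\ref{lem:ball} applies.

Let $p\ge1$, and let $y^*$ minimize $g$. From $g(y^*)\le g(x^*)$ and $f(y^*)\ge f(x^*)$ we get $\|y^*-x_0\|\le D$. By induction, $\|\nabla g(y)\|\le32\mu D$. It follows that $\|y-y^*\|\le D$ and $\|y-x_0\|\le2D$. Thus $\|\nabla f(y)\|\le(32+62)\mu D\le128\mu D$. Theorem~\ref{thm:reduce} gives $\|y'-x^*\|\le D/32$, and the last call has the required accuracy by induction.

For the cost, the recursion tree has $2^i$ nodes at depth $i<p$, each with ratio $Q/32^i$ and condition number at most $\kappa$. We have
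\[
\sum_{i\ge0}2^i(Q/32^i)^{2/9}=Q^{2/9}\sum_{i\ge0}2^{-i/9}=O(Q^{2/9}),
\]
and likewise $\sum_i2^i(Q/32^i)^{1/3}=O(Q^{1/3})$. So all calls to \textsc{Reduce} fit within the stated bounds. There are $2^p\le2Q^{1/5}\le 2Q^{2/9}$ leaves. A leaf with accuracy parameter $\epsilon'$ uses one approximate Hessian and $O(\sqrt\chi\log(2+\kappa/\epsilon'))$ gradients. The last leaf has $\epsilon'\ge\epsilon$, and all others have $\epsilon'\ge1$.
\end{proof}

\subsection{Random Approximate Hessians}

In \cite{yz17}, the bounds \eqref{eq:H} are imposed on $\EB[H^{-1}]$ only. That condition alone cannot give our conclusion. Consider an oracle that returns $2p\nabla^2F(x)$ with probability $p$, and $2LI$ otherwise. It satisfies the mean condition with $\pi=\frac12$. Yet for any fixed number of calls and small enough $p$, it reveals no curvature with probability close to $1$. The first-order lower bound $\Omega(\sqrt\kappa)$ of \cite{ny} then applies. A one-sided bound on each sample removes this obstacle.

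\begin{corollary}\label{cor:random}
Let Assumptions 1 and 2 hold, and let exact gradients be available. Suppose that at any $x$ we can draw independent matrices $\hat H$ such that $\hat H\succeq\nabla^2F(x)$ almost surely and $\EB[\hat H^{-1}]\succeq(1-\pi)[\nabla^2F(x)]^{-1}$. Their law may depend on $x$. Then for $0<\delta\le\frac12$, the conclusion of Theorem~\ref{thm:upper} holds with probability at least $1-\delta$, where each approximate Hessian is formed from $O(\chi\log(dQ/\delta))$ draws.
\end{corollary}

\begin{proof}
Take $H=(\frac1s\sum_{i=1}^s\hat H_i^{-1})^{-1}$. The matrices $Z_i=[\nabla^2F(x)]^{1/2}\hat H_i^{-1}[\nabla^2F(x)]^{1/2}$ are independent, with $0\preceq Z_i\preceq I$ and $\EB Z_i\succeq I/\chi$. For such matrices, the matrix Chernoff bound \cite{tropp} gives
\[
\Pr\Big[\lambda_{\min}\Big(\sum_iZ_i\Big)\le\frac s{2\chi}\Big]\le d\,e^{-s/(8\chi)} .
\]
Outside this event, $H$ satisfies Assumption 3 with $2\chi$ in place of $\chi$. Run Algorithm~\ref{alg:main} with $2\chi$ and fresh draws, and stop it at the budgets of Theorem~\ref{thm:upper}. A union bound over its $O(Q^{2/7})$ requests for $H$, each conditioned on the past, finishes the proof.
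\end{proof}

\section{Conclusion}

We have extended the acceleration of approximate Newton to arbitrary initial points and non-quadratic objectives. For $\chi\ge15$ and $\kappa\ge C\Psi^2$, our bounds determine the dimension-free deterministic oracle complexity up to the factor $\Lambda$. The results are theoretical: the constants are large, the method needs the problem parameters, and we report no experiments. We do not know whether $\Lambda$ can be removed, or whether Theorem~\ref{thm:lower} holds for randomized methods.

\appendix

\section{Proofs of Lemmas~\ref{lem:ball} and~\ref{lem:segment}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Let $z^*$ be the minimizer and $\varphi^*$ the minimum. On the ball, $\varphi$ is $1$-smooth for the norm $\|\cdot\|_B$. We use the accelerated method of \cite[Theorem 2]{nesterov05}. Started at any $w$ in the ball, it evaluates $t$ gradients and returns $w'$ in the ball with $\varphi(w')-\varphi^*\le2\|w-z^*\|_B^2/t^2$.

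The lower Hessian bound gives $\|w-z^*\|_B^2\le2\rho(\varphi(w)-\varphi^*)$. So a run with $t=\lceil\sqrt{8\rho}\,\rceil$ halves the gap. The gap at the center is at most $\ell r^2/2$, and $\|\nabla\varphi\|^2\le2\ell(\varphi-\varphi^*)$ everywhere. Hence $O(\log(2+\ell r/\xi))$ runs suffice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:segment}]
Taylor's theorem gives, for all $x$ and $v$,
\[
\big|f(x+v)+f(x-v)-2f(x)-v^T\nabla^2f(x)v\big|\le\tfrac Q3\|v\|^3 .
\]
Let $y=(1-t)w$ and $\|v\|=h$. By convexity, $f(y\pm v)\le(1-t)f(w)+tf(\pm v/t)$. Add these two inequalities, and apply the Taylor bound at $y$ and at $0$:
\[
2f(y)+v^T\nabla^2f(y)v-\frac{Qh^3}3\le2(1-t)f(w)+2tf(0)+\frac1tv^T\nabla^2f(0)v+\frac{Qh^3}{3t^2}.
\]
Now use $f\ge0$ and $t\le1$, and divide by $h^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:prox}}\label{app:prox}

\begin{proof}
The function $\varphi_i-\omega$ is convex. Together with the gradient test, this gives
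\[
\varphi_i(u)\ge A_{i+1}\Phi(x_{i+1})+V_\omega(z_{i+1},z_i)+V_\omega(u,z_{i+1})-\tfrac1K\|u-z_{i+1}\| .
\]
Convexity of $\Phi$ gives
\[
\varphi_i(u)\le A_i\Phi(x_i)+(A_{i+1}-A_i)\Phi(u)+V_\omega(u,z_i).
\]
Let $R=\max_{0\le l\le k}\|u-z_l\|$. For any $l\le k$, summing over $i<l$ yields
\[
A_l\Phi(x_l)+V_\omega(u,z_l)+\sum_{i<l}V_\omega(z_{i+1},z_i)\le4+R .
\]
Recall that $V_\omega(u,z)\ge\frac12\|u-z\|^2$. Choosing $l$ to attain $R$ gives $R^2/2\le4+R$, so $R\le4$. Choosing $l=k$ then proves \eqref{eq:potential}.

Let $r_k=\|\hat z_{k+1}-z_k\|$. The exact minimizer passes the gradient test, so \eqref{eq:potential} gives $r_k\le4$. Since $\beta_k\le\max\{1,2\sqrt K\,r_k\}$, we get $\beta_k\le8\sqrt K$. As $\varphi_k$ is $1$-strongly convex, $r_k\le\|z_{k+1}-z_k\|+1/K$. By \eqref{eq:potential} and the Cauchy--Schwarz inequality, $\sum_kr_k\le4\sqrt K+1\le5\sqrt K$. Therefore $\sum_k\beta_k\le K+10K$.
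\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Consider one pass of the loop, in normalized coordinates, with current ratio $Q>\chi^{9/2}$. Lemma~\ref{lem:prox} applies with $u=x^*$, because $A_0=0$, $\Phi(x^*)=0$ and $V_\omega(x^*,0)\le\frac12$. It gives $F(x_K)\le8/64$, and so $\|x_K-x^*\|\le\frac12$. Thus $D$ remains a valid distance bound after the pass.

We next bound the cost of the pass. We have $\alpha_k=(2k+1)/(k+1)^2\le2/(k+1)$. The function $\varphi_k$ is $1$-strongly convex, its gradient is $(1+256\kappa)$-Lipschitz, and it satisfies Assumption 3. Its Hessian is Lipschitz with constant
\[
A_{k+1}\alpha_k^3Q\le\frac{512\,Q}{K^2(k+1)} .
\]
Put $w=\beta K/(k+1)\ge1$. Since $Q\le\chi^{9/2}K^{7/2}$, the ratio passed to \textsc{Solve} in trial $\beta$ is at most $512\chi^{9/2}w$. As $\beta\le8\sqrt K$ and $K\le2Q^{2/7}$, this ratio and the inverse accuracy $\beta\sqrt K$ are both $O(Q^2)$. So the logarithmic factors in Theorem~\ref{thm:solve} are $O(\Lambda)$.

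If \eqref{eq:radius} holds, that theorem shows that the trial passes the gradient test with
\[
O(\Lambda\chi^{3/2}w^{1/3})\ \text{gradients}\qquad\text{and}\qquad O(\chi w^{1/3})\ \text{approximate Hessians}.
\]
We take these as the budgets of the trial. They grow geometrically in $\beta$, so the cost of step $k$ is at most a constant times the budget at $\beta=\beta_k$. By H\"older's inequality and Lemma~\ref{lem:prox},
\[
\sum_{k<K}\Big(\frac{\beta_kK}{k+1}\Big)^{1/3}\le\Big(\sum_{k<K}\beta_k\Big)^{1/3}\Big(\sum_{k<K}\sqrt{\frac K{k+1}}\Big)^{2/3}\le(11K)^{1/3}(2K)^{2/3}=O(K).
\]
Finally, $K\chi^{3/2}\le2\chi^{3/14}Q^{2/7}$. Hence the pass uses $O(\Lambda\chi^{3/14}Q^{2/7})$ gradients and $O(\chi^{3/14}Q^{2/7}/\sqrt\chi)$ approximate Hessians. The ratio halves from one pass to the next, so the same bounds, with the initial $Q$, hold for the whole loop.

When the loop ends, the ratio is some $Q'\le\min\{Q,\chi^{9/2}\}$. Then $(Q')^{1/3}\le\sqrt\chi\,(Q')^{2/9}$. By Theorem~\ref{thm:solve}, the final call uses $O(\Lambda\sqrt\chi\,Q^{2/9}+\sqrt\chi\log(1/\epsilon))$ gradients and $O(Q^{2/9})$ approximate Hessians. Its output has the required gradient bound, since $D$ has not increased. The bounds on the distance and the function value follow from strong convexity.
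\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use a chain of hidden directions and a resisting oracle \cite{ny,arjevani}, and we group the chain into blocks as in \cite{lazy}. The new ingredient is a term on every $m$-th coordinate, with $m\approx\sqrt\chi$, that is curved at zero and almost linear far from zero. It makes the unexplored part of a block well conditioned, so that $H$ can hide it. Its linear growth is cancelled at the entrance of the block.

\begin{proof}
We may take $x_0=0$.

\emph{Step 1: the quadratic bound.} We use the classical result of \cite{ny}. For $\chi\ge15$ and $\epsilon\le\epsilon_0$, a deterministic first-order method needs $\Omega(\sqrt\chi\log(1/\epsilon))$ calls to guarantee $\|x-x^*\|\le\epsilon D$ on quadratics of arbitrary dimension with $\mu I\preceq\nabla^2F\preceq\chi\mu I$ and $\|x^*\|\le D$. On this class, the constant matrix $H=\chi\mu I$ is a valid answer and carries no information. Also $\kappa=\chi\le\Psi^2$.

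This proves the theorem when $Q$ is bounded by an absolute constant, since then $\Psi=O(\sqrt\chi)$. The maximum of two lower bounds is at least half their sum. So it remains to prove the bound $\Omega(\Psi)$ for large $Q$.

\emph{Step 2: the function.} Let $m=\lfloor\sqrt{\chi/15}\rfloor$, and let $k,N\ge1$ be integers. We consider two cases.
\begin{itemize}
\item Case I: $N=1$ and $\psi(t)=t+1$.
\item Case II: $k=m^2$, and $\psi$ is a fixed smooth convex function with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[3,\infty)$.
\end{itemize}
In both cases $0\le\psi'\le1$, $\psi(t)\ge t-3$, $\psi(1)\le2$, and $\psi\ge0$ on $[-1,\infty)$. Set
\[
b=km,\qquad T=Nb,\qquad E=k^3/m,\qquad a=\sqrt{48TNE},\qquad \mu_0=1/(48T^2).
\]

Let $W_1,\dots,W_N$ be mutually orthogonal subspaces of $\RB^{3T}$, each of dimension $2b$. Let $I_j=\{(j-1)b+1,\dots,jb\}$, and let $v_i$, $i\in I_j$, be orthonormal vectors in $W_j$. Let $P_j$ be the orthogonal projector onto the part of $W_j$ orthogonal to these vectors. Call an index $i\ge1$ \emph{heavy} if $m$ divides it, and \emph{light} otherwise. Each $I_j$ has $k$ heavy indices, including its last one. Define
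\[
s_0(x)=a,\qquad s_i(x)=\langle v_i,x\rangle\ \ (i\text{ light}),\qquad s_i(x)=\langle v_i,x\rangle/\sqrt m\ \ (i\text{ heavy}).
\]
With $h(t)=\sqrt{1+t^2}$, let
\begin{gather*}
e_j=\Big(\sum_{i\in I_j}(s_i-s_{i-1})^2+\|P_jx\|^2\Big)^{1/2},\qquad
q_j=\frac{e_j^2}2+\frac1m\sum_{i\in I_j\text{ heavy}}\big(h(s_i)-s_{(j-1)b}\big),\\
F(x)=E\sum_{j=1}^N\psi\big(q_j(x)/E\big)+\frac{\mu_0}2\|x\|^2 .
\end{gather*}
Each $q_j$ is convex, and $\psi$ is convex and nondecreasing. So $F$ is $\mu_0$-strongly convex.

\emph{Step 3: the gap.} For $i\in I_j$ we have $h(s_i)\ge s_i$ and $|s_i-s_{(j-1)b}|\le\sqrt b\,e_j$. Since $(k/m)\sqrt b=\sqrt E$,
\begin{equation}\label{eq:q}
q_j\ge\tfrac12e_j^2-\sqrt E\,e_j\ge\tfrac14e_j^2-E .
\end{equation}
In particular, $F(x)\ge\frac{\mu_0}2\|x\|^2$.

Let $\bar x$ be the point in the span of the $v_i$ with all $s_i=a$. Then $q_j(\bar x)\le k/m\le E$ and $\|\bar x\|^2\le2Ta^2$. Hence $F(\bar x)\le2NE+NE=3NE$, and
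\[
\|x^*\|\le D_0:=\sqrt{6NE/\mu_0}.
\]
If $s_T(x)=0$, the Cauchy--Schwarz inequality gives $\sum_je_j^2\ge a^2/T=48NE$. By \eqref{eq:q}, $F(x)\ge\sum_j(q_j-3E)\ge8NE$. Therefore
\begin{equation}\label{eq:gap}
s_T(x)=0\quad\Longrightarrow\quad F(x)-F(x^*)\ge5NE>\tfrac12\mu_0D_0^2 .
\end{equation}

\emph{Step 4: smoothness.} Fix a direction $u$. Let $u_j$ be its projection onto $W_{j-1}\oplus W_j$, where $W_0=\{0\}$. Then $\sum_j\|u_j\|^2\le2\|u\|^2$. Dots denote derivatives along $u$, so that $\dot s_0=0$. The first three derivatives of $h$ are bounded by $1$ in absolute value, and $k/m\le\sqrt E$. Hence
\[
|\dot q_j|\le2(e_j+\sqrt E)\|u_j\|,\qquad0\le\ddot q_j\le5\|u_j\|^2,\qquad|\dddot q_j|\le m^{-5/2}\|u_j\|^3 .
\]
The second and third derivatives of $E\psi(q_j/E)$ along $u$ are
\begin{equation}\label{eq:chain}
\psi'\ddot q_j+\frac{\psi''\dot q_j^2}E\qquad\text{and}\qquad\psi'\dddot q_j+\frac{3\psi''\dot q_j\ddot q_j}E+\frac{\psi'''\dot q_j^3}{E^2}.
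\end{equation}
In Case I, $\psi''=\psi'''=0$. In Case II they are bounded, and they vanish unless $q_j\le3E$. When $q_j\le3E$, \eqref{eq:q} gives $e_j\le4\sqrt E$, and so $|\dot q_j|\le10\sqrt E\|u_j\|$. Moreover $E^{-1/2}=m^{-5/2}$ in Case II.

In both cases, the two quantities in \eqref{eq:chain} are thus $O(\|u_j\|^2)$ and $O(m^{-5/2}\|u_j\|^3)$. Sum over $j$, and use polarization for the third derivative. We find that $\nabla F$ is $O(1)$-Lipschitz and that $\nabla^2F$ is $\HL_0$-Lipschitz with $\HL_0=O(m^{-5/2})$. So $\kappa=O(T^2)$, and for an absolute constant $C_0\ge2$,
\begin{equation}\label{eq:ratio}
\HL_0D_0/\mu_0\le C_0\,m^{-5/2}T^3\sqrt{NE}=C_0N^{7/2}k^{9/2}.
\end{equation}

\emph{Step 5: the resisting oracle.} Let the method query $x_1,\dots,x_{T-1}$ and output $x_T$. We may assume that it does not repeat a query. When $x_t$ is announced, with $t\in I_j$, we make two choices.
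\begin{itemize}
\item If $t$ is the first index of $I_j$, choose $W_j$ orthogonal to the earlier subspaces and to $x_1,\dots,x_t$. The dimension $3T$ leaves enough room.
\item Choose a unit vector $v_t\in W_j$ orthogonal to the earlier $v_i$ and to $x_1,\dots,x_t$. Within $W_j$, these are at most $2(b-1)$ nontrivial constraints.
\end{itemize}
For the final function, $s_i(x_t)=0$ for all $i\ge t$, and $x_t\perp W_l$ for all $l>j$. We must show that the query $x_t$ can be answered from the choices made so far.

Blocks $l<j$ are completely determined. Blocks $l>j$ occur only in Case II. They have $q_l(x_t)=k/m\le E$, so they contribute nothing to the value, gradient or Hessian.

For block $j$, let $\Pi$ be the orthogonal projector onto the part of $W_j$ orthogonal to all $v_i$ with $i<t$. This projector is already determined, and $P_jx_t=\Pi x_t$. Since $h'(0)=0$, the partial derivative of $q_j$ with respect to $s_i$ vanishes at $x_t$ for $i>t$. Thus $q_j(x_t)$ and $\nabla q_j(x_t)$ are determined.

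Since $h''(0)=1$, the quadratic form $\ddot q_j$ at $x_t$ is the sum of a determined nonnegative form and
\[
R(u)=\sum_{t<i\le jb}(\dot s_i-\dot s_{i-1})^2+\frac1m\sum_{i\text{ heavy}}\dot s_i^2+\|P_ju\|^2 .
\]
Here and in the next display, heavy and light indices range over $[t,jb]$. We compare $R$ with
\[
\|\Pi u\|^2=\sum_{i\text{ light}}\dot s_i^2+m\sum_{i\text{ heavy}}\dot s_i^2+\|P_ju\|^2 .
\]
From $(\dot s_i-\dot s_{i-1})^2\le2\dot s_i^2+2\dot s_{i-1}^2$ we get $R(u)\le5\|\Pi u\|^2$. Conversely, let $i$ be light and let $p\le jb$ be the next heavy index. Then
\[
\dot s_i^2\le2\dot s_p^2+2m\sum_{i<l\le p}(\dot s_l-\dot s_{l-1})^2 .
\]
Each heavy index and each difference is used by fewer than $m$ light indices. Summing gives $\|\Pi u\|^2\le3m^2R(u)$. Altogether,
\[
R(u)\le5\|\Pi u\|^2\le15m^2R(u)\le\chi R(u).
\]

By \eqref{eq:chain}, the form $u^T\nabla^2F(x_t)u$ equals a determined nonnegative form plus $\psi'(q_j(x_t)/E)\,R(u)$. We define $H(x_t)$ by replacing $R(u)$ with $5\|\Pi u\|^2$ in this expression. This matrix is determined, and it satisfies $\nabla^2F(x_t)\preceq H(x_t)\preceq\chi\nabla^2F(x_t)$ whatever the later choices are. At points that are never queried, let $H=\nabla^2F$.

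All answers are therefore consistent with one fixed instance. The output has $s_T(x_T)=0$, so \eqref{eq:gap} applies to every method that makes fewer than $T$ calls.

\emph{Step 6: the parameters.} By Step 1 we may assume $Q_0:=Q/C_0\ge1$, and then $Q=\HL D/\mu$.
\begin{itemize}
\item If $Q_0<m^9$, use Case I with $k=\lfloor Q_0^{2/9}\rfloor$. Then $T=km=\Theta(\chi^{1/2}Q^{2/9})$.
\item If $Q_0\ge m^9$, use Case II with $N=\lfloor(Q_0/m^9)^{2/7}\rfloor$. Then $T=Nm^3=\Theta(\chi^{3/14}Q^{2/7})$.
\end{itemize}
Since $m^9=\Theta(\chi^{9/2})$, we have $T=\Theta(\Psi)$ in both cases. By \eqref{eq:ratio}, $\HL_0D_0/\mu_0\le Q$.

Finally, replace $F$ by $x\mapsto\frac{\mu D^2}{\mu_0D_0^2}F(D_0x/D)$, and scale $H$ accordingly. The scale factors do not depend on the choices of Step 5. The new function is $\mu$-strongly convex, its Hessian is $\HL$-Lipschitz, its minimizer has norm at most $D$, and $\kappa=O(\Psi^2)$. By \eqref{eq:gap}, the gap at the output exceeds $\frac12\mu D^2\ge\frac12\epsilon^2\mu D^2$.
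\end{proof}

\end{document}
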